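# POLARIZED COMMUNITY DETECTION IN NEARLY BALANCED SIGNED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The P-MEAN-2PC problem asks for two opposing communities in a signed graph that maximize an exponential mean, with parameter $p$, of the net degree balances of their members. On balanced graphs it is known to be polynomial for the minimum ($p=-\infty$) and for the average ($p=0$). We ask how much imbalance this tractability can withstand, and answer the question across the whole range of $p$.

Let $k$ and $\ell$ be the least numbers of nodes and of edges whose deletion restores balance. The two known cases turn out to behave in opposite ways. The minimum is **NP**-hard on graphs with *a single negative edge*, and its best polynomial-time additive error is exactly $k$. The average can be optimized in time $O^*(3^k)$, and the base 3 is optimal under SETH. For $0<p<\infty$, the two distances to balance separate: the problem is solvable in time $O^*(9^\ell)$ and is polynomial for each fixed $k$, but it is **W[1]**-hard in $k$. We also settle the open case of balanced graphs, which is polynomial for $p>0$ and **NP**-hard for every finite $p<0$.

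## 1 INTRODUCTION

A signed network records friendly and hostile relations, and a basic task is to find two camps within it while leaving uninvolved nodes neutral. The 2-POLARIZED-COMMUNITIES (2PC) problem of Bonchi et al. (2019) scores such a pair by the average *net degree balance* of its members (Gullo et al., 2026). Anonymous (2026) recently replaced this average by an exponential mean. The resulting family, P-MEAN-2PC, runs from the minimum balance at $p=-\infty$ (CORE-2PC), through 2PC at $p=0$, to the maximum balance at $p=+\infty$.

Apart from the easy endpoint $p=+\infty$, that work identifies two tractable cases, namely $p=-\infty$ and $p=0$ on *balanced* graphs. In a balanced graph the side of every node can be fixed in advance, so it remains only to decide which nodes to select. One wrong sign invalidates this argument. An optimal solution may then split a friendly region into two camps, and selection and orientation must be decided together throughout the graph.

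Since observed networks are rarely exactly balanced, it is natural to ask: *does tractability survive a few wrong signs, or a few arbitrarily behaving nodes, and does the answer depend on the mean?*

**Contributions.** Table 1 summarizes our answer.

- We give an exact algorithm for every $p\ge0$ on graphs close to balance (Theorem 1). It handles selection and orientation together by placing the neutral state *between* the two camps.
- We prove that its dependence on $k$ is essentially optimal, both for $p=0$ and for $p>0$ (Theorems 2 and 3).
- We show that one negative edge makes CORE-2PC **NP**-hard, and we determine its additive approximation threshold for every $k$ (Theorem 4).
- We prove hardness for finite $p<0$ without any negative edge (Proposition 1). Together with Theorem 1, this resolves the balanced case left open by Anonymous (2026).

Table 1: Complexity of P-MEAN-2PC near balance. Entries marked † are due to Anonymous (2026).

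| $p$ | balanced | $\ell$ edges from balance | $k$ nodes from balance |
|---|---|---|---|
| $-\infty$ | polynomial† | **NP**-hard at $\ell=1$ | additive threshold exactly $k$ |
| $(-\infty,0)$ | **NP**-hard | **NP**-hard at $\ell=0$ | **NP**-hard at $k=0$ |
| $0$ | polynomial† | $O^*(3^\ell)$ | $O^*(3^k)$, tight under SETH |
| $(0,\infty)$ | polynomial | $O^*(9^\ell)$ | $n^{O(k)}$, tight under ETH |
| $+\infty$ | polynomial† | polynomial† | polynomial† |

All proofs appear in the ***Appendix***.

## 2 RELATED WORK

**Polarized communities.** Bonchi et al. (2019) proved 2PC **NP**-hard. It is the case of QP-Ratio (Bhaskara et al., 2012) with coefficients in $\{-1,0,1\}$. Anonymous (2026) proved CORE-2PC **NP**-hard by a reduction in which the threshold, the degrees and the number of negative edges all grow with the input. Theorem 4 reduces these to 4, 6 and 1. We know of no earlier analysis of these objectives in terms of distance to balance.

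**Generalized means of degrees.** Densest subgraphs (Goldberg, 1984) and maximum cores (Seidman, 1983) are computable in polynomial time. Veldt et al. (2021) used supermodularity to optimize power means of degrees with exponent at least 1, and Chandrasekaran et al. (2024) proved hardness for finite exponents below 1. Proposition 1 is the exponential-mean counterpart of the latter result. Anonymous (2026) proved supermodularity over node sets for $p>0$ on balanced graphs, but left polynomial solvability open because of numerical precision. We extend supermodularity to two-sided solutions and remove the precision obstacle.

**Distance to balance.** The parameters $k$ and $\ell$ go back to Harary (1959). Enumerating the states of a deletion set and then solving a cut problem is a standard technique for nearly bipartite graphs (Reed et al., 2004; Jaffke et al., 2023). Optimization over ordered labels is also classical (Topkis, 1978; Ishikawa, 2003). Our algorithm combines these two ideas. Theorem 3 is similar in spirit to the **W[1]**-hardness of norm maximization in the dimension (Knauer et al., 2015).

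## 3 PRELIMINARIES

**Signed graphs and net degree balance.** Let $G$ be a simple signed graph with node set $V$, $n=|V|$, maximum degree $\Delta$, and signed adjacency matrix $A$. A *solution* is a nonzero vector $x\in\{-1,0,1\}^V$. We call $x_u$ the *state* of $u$. Nodes in the support $S(x)$ are *selected*, and the others are *neutral*. The net degree balance of a selected node is
$$d_x(u)=x_u\sum_{v}A_{uv}x_v .$$

**Frustration.** *Switching* a node negates its state and the signs of its edges, which preserves every $d_x(u)$. A graph is *balanced* if it can be switched to have only positive edges. A *balancing set* is a set $X\subseteq V$ such that $G-X$ is balanced. The *frustration number* $k$ is the least size of a balancing set. The *frustration index* $\ell$ is the least number of edges whose deletion leaves a balanced graph. Clearly $k\le \ell$.

We write $O^*$ to hide factors polynomial in the input length. Subdividing each positive edge turns balance into bipartiteness. Hence optimal node and edge deletion sets can be found in time $O^*(3^k)$ (Reed et al., 2004; Hüffner, 2009) and $O^*(2^\ell)$ (Guo et al., 2006), respectively.

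**Supermodularity.** A function $F$ on $\{-1,0,1\}^V$ is *supermodular* if $F(x\vee y)+F(x\wedge y)\ge F(x)+F(y)$, where $\vee,\wedge$ are the coordinatewise maximum and minimum. It suffices to check, for each pair of coordinates, that the gain from raising one is nondecreasing in the other (Topkis, 1978).

A rational supermodular function given by a polynomial-time oracle can be maximized in polynomial time. Indeed, $x\mapsto\{(u,j):j\in\{0,1\},\ x_u\ge j\}$ turns this task into submodular minimization over a ring family (Schrijver, 2000).

## 4 PROBLEM DEFINITION AND COMPLEXITY RESULTS

**Problem 1** (P-MEAN-2PC; Anonymous, 2026). *Given $G$, find a solution $x$ maximizing*
$$E_p(x)=\frac1p\log\Big(\frac1{|S(x)|}\sum_{u\in S(x)}e^{p\,d_x(u)}\Big).$$
*At $p=-\infty,0,+\infty$, the objective is the minimum, the average and the maximum of the balances, respectively.*

We denote the optimal value by $\mathrm{OPT}_p$. Our first result shows that tractability extends beyond balance for all $p\ge0$.

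**Theorem 1.** *Let $p\ge0$ be a rational number given as part of the input. P-MEAN-2PC can be solved exactly, in the bit model, in time $O^*(3^k)$ if $p=0$, and in time $O^*(\min\{9^\ell,(2\Delta+3)^k\})$ if $p>0$.*

The next two results match the dependence on $k$ under the Exponential Time Hypothesis (ETH) and its strong form (SETH).

**Theorem 2.** *Under SETH, there is no $\varepsilon>0$ for which 2PC can be solved in time $O^*((3-\varepsilon)^k)$.*

**Theorem 3.** *For every fixed real $p>0$, P-MEAN-2PC is **W[1]**-hard with parameter $k$. Under ETH, it cannot be solved in time $f(k)\,n^{o(k)}$ for any computable $f$.*

The difference between these regimes comes from the deleted nodes' own terms. Once their states are fixed, these terms are affine in the remaining states if $p=0$. If $p>0$ they are strictly convex, and a node with edges of both signs can force two otherwise independent choices to agree.

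For the minimum, no imbalance at all can be tolerated.

**Theorem 4.** *(a) Deciding whether $\mathrm{OPT}_{-\infty}\ge4$ is **NP**-complete on graphs with exactly one negative edge and maximum degree at most 6.*

*(b) Fix $k\ge1$. On graphs with frustration number at most $k$, a solution of value at least $\mathrm{OPT}_{-\infty}-k$ can be found in polynomial time. Finding one of value at least $\mathrm{OPT}_{-\infty}-k+1$ is **NP**-hard.*

In the reduction, the negative edge forces both camps to be present. Positive edges between the camps then act as mutual-exclusion constraints.

The remaining values of $p$ are hard from the outset.

**Proposition 1.** *For every fixed real $p<0$, P-MEAN-2PC is **NP**-hard on graphs with no negative edge and maximum degree 5.*

## 5 ALGORITHMS

Let $\varphi(d)=d$ if $p=0$, and let $\varphi(d)=t^d$ with $t=e^p$ if $p>0$. Maximizing $E_p$ amounts to maximizing the mean $f_\varphi(x)$ of $\varphi(d_x(u))$ over $S(x)$. For a threshold $\lambda$, define
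$$F_\lambda(x)=\sum_{u\in S(x)}\big(\varphi(d_x(u))-\lambda\big)=\sum_{u\in V}\psi\big(x_u,(Ax)_u\big),\qquad \psi(s,h)=|s|\big(\varphi(sh)-\lambda\big).\tag{1}$$
Then $F_\lambda(0)=0$, and for $x\ne0$ the sign of $F_\lambda(x)$ is that of $f_\varphi(x)-\lambda$.

**Lemma 1.** *Let $\varphi:\mathbb Z\to\mathbb R$ be nondecreasing and convex, let $c\in\mathbb Z$, and let $u\notin W\subseteq V$. Then $x\mapsto\psi(x_u,\,c+\sum_{v\in W}x_v)$ is supermodular.*

Suppose that $G-X$ has only positive edges and that the states of $X$ are fixed. Lemma 1 then covers every term of (1) with $u\notin X$. For $u\in X$ we replace $\varphi$ by one of its chords
$$\varphi_a(d)=\varphi(a)+(d-a)\big(\varphi(a+1)-\varphi(a)\big).$$

> **Algorithm 1** THRESHOLD-2PC
>
> **Input:** $G$; a set $X$ such that $G-X$ has only positive edges; $\varphi$; $\lambda$
>
> **Output:** a solution with $f_\varphi(x)>\lambda$, if one exists
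>
> 1. **For** each $y\in\{-1,0,1\}^X$ and each choice of $a_u\in\{-\Delta,-\Delta+2,\dots,\Delta\}$ for $u\in S(y)$:
>    - Form (1) with $\varphi_{a_u}$ in place of $\varphi$ in the term of each $u\in S(y)$.
>    - Maximize this function over all $x$ extending $y$.
>    - **If** the maximum is positive, **return** a maximizer.
> 2. **Return** "none".

**Numerical precision.** A binary search on $\lambda$ requires a lower bound on the gap between distinct objective values, and $e^p$ is transcendental. A transcendence measure lets us replace it by a rational number without changing the problem.

**Lemma 2.** *Given $n$ and a rational $p>0$, one can compute a rational $t'>1$ such that, on every $n$-node signed graph, the means of $(t')^{d_x(u)}$ and of $e^{p\,d_x(u)}$ order the solutions identically. The time is polynomial in $n$ and the length of $p$.*

## 6 CONCLUSION

Closeness to balance makes P-MEAN-2PC tractable for $p\ge0$, whereas every negative $p$ is hard with at most one negative edge. These results are about worst-case complexity, and we have not evaluated the algorithm experimentally. We have not determined the best base of the exponential in $\ell$. The gaps in Theorem 3 are exponentially small, so that theorem concerns exact optimization only.

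## A PROOFS FOR THE ALGORITHM

**Proof of Lemma 1.** Put $h=c+\sum_{v\in W}x_v$. Raising one coordinate in $W$ by one changes the function by
$$\varphi(-h-1)-\varphi(-h)\le0,\qquad 0,\qquad \varphi(h+1)-\varphi(h)\ge0$$
when $x_u=-1,0,1$, respectively. The gain is therefore nondecreasing in $x_u$. By convexity, each of the three expressions is nondecreasing in $h$, and hence in every other coordinate of $W$. The function depends on no further coordinates. □

**Proof of Lemma 2.** Write $f_z(x)$ for the mean of $z^{d_x(u)}$ over $S(x)$. For two solutions $x,y$, the expression
$$P(z)=|S(x)|\,|S(y)|\,z^n\big(f_z(x)-f_z(y)\big)$$
is an integer polynomial of degree at most $2n$. The absolute values of its coefficients sum to at most $2n^2$.

If $P\ne0$, this sum bounds the Mahler measure of $P$ and of each of its integer factors. Every root $\xi$ thus has modulus at most $2n^2$, degree at most $2n$, and logarithmic Weil height $h(\xi)\le\log(2n^2)$. It suffices to find $t'>1$ with no such root in the closed interval between $t'$ and $e^p$.

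If $p\ge2n$, then $e^p>2n^2$, and we take $t'=2n^2+1$.

Otherwise we apply Theorem 5(1) of Nesterenko & Waldschmidt (1996), with their parameter $E$ equal to $e$. For rational $p\neq0$, algebraic $\xi$ of degree $D$, and $H\ge\max\{1,h(\xi),e|p|\}$, it gives
$$|e^p-\xi|\ge\exp\Big(-105500\,D^2H\,\big(h(p)+\log H+\log D+1\big)(D\log D+1)\Big).$$
Take $H=6n$. The right side is then at least $2^{-B}$, for an explicit $B$ polynomial in $n$ and the length of $p$. A rational $t'\in[e^p,e^p+2^{-B})$ can be computed in polynomial time from the Taylor series. □

**Proof of Theorem 1.** By Lemma 2, we may assume for $p>0$ that $t=a/b$ with positive integers $a>b$ of polynomial length. Find a minimum balancing set $X$, and switch so that $G-X$ has only positive edges.

Consider one iteration of Algorithm 1. The terms of nodes outside $X$ are supermodular by Lemma 1. The terms of nodes in $X$ are affine in the free coordinates. Each iteration therefore takes polynomial time.

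By convexity, every chord is at most $\varphi$ on the integers. Moreover, each $d\in\{-\Delta,\dots,\Delta\}$ is an endpoint of one of the $\Delta+1$ listed chords. Hence, for every $x$, the maximum of the modified function over the chord choices equals $F_\lambda(x)$. This proves that Algorithm 1 is correct.

Each node of $X$ has $1+2(\Delta+1)$ options, so there are $(2\Delta+3)^k$ iterations. If $p=0$, all chords equal $\varphi$, and $3^k$ iterations suffice.

For the bound in $\ell$, switch so that at most $\ell$ edges are negative, and let $X$ be the set of their endpoints. Fix the states of $X$ in one of at most $9^\ell$ ways. Every edge incident to a free node is positive. Lemma 1 therefore applies to all terms of (1), including those of $X$, since fixing coordinates preserves supermodularity. No chords are needed.

Finally, we search over $\lambda$. For $p>0$, the values of $f_\varphi$ lie in $(0,t^n]$, and distinct values differ by at least $n^{-2}(ab)^{-n}$. For $p=0$, they lie in $(-n,n)$ and differ by at least $n^{-2}$. Polynomially many bisection steps bring $\lambda$ below the optimum and closer to it than this gap. The solution returned for that $\lambda$ is optimal. □

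## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 2

Under SETH, for each $\varepsilon>0$ there is a constant $q$ such that satisfiability of $q$-ary constraints on $N$ ternary variables cannot be decided in time $O^*((3-\varepsilon)^N)$ (Lampis, 2020, Theorem 2 of the arXiv version). Take such an instance, with domain $\{-1,0,1\}$ and $m\ge1$ constraints.

Introduce one more variable $x_0$. For each constraint $C$, let $g_C(x)=1$ if $x_0\ne0$ and $(x_0x_1,\dots,x_0x_N)$ satisfies $C$. Otherwise let $g_C(x)=0$. The instance is satisfiable exactly when
$$g(x)=\sum_Cg_C(x)-(m-1)x_0^2$$
is positive for some $x\in\{-1,0,1\}^{N+1}$.

**Hinges.** A *hinge* is a function $\max\{0,|\Lambda(x)|-c\}$, where $\Lambda$ is an integer linear form and $c\ge0$ is an integer. If a finite integer sequence $\gamma$ is convex and $\gamma(0)=0\le\gamma(1)$, then $\gamma(|\Lambda|)$ is a sum of hinges. The multiplicities are $\gamma(1)$ and the second differences of $\gamma$.

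Fix $C$, let $z_0=x_0$, and let $z_1,\dots,z_q$ be the variables of $C$. The form $\Lambda=\sum_i3^iz_i$ maps $\{-1,0,1\}^{q+1}$ bijectively onto an interval of integers. Since $g_C$ is even, $g_C=\gamma(|\Lambda|)$ for a $0/1$ sequence with $\gamma(0)=0$. The sequence $\gamma(j)+j^2$ is convex. Hence
$$g_C+\Lambda^2+\sum_{i<j}3^{i+j}(z_i-z_j)^2$$
is a sum of $O_q(1)$ hinges. Its cross terms cancel, so it equals $g_C+\sum_ic_iz_i^2$ for integers $c_i=O_q(1)$.

Sum over all constraints, and add copies of the hinges $|x_i|=x_i^2$. For a sufficiently large integer $\lambda=O_q(m)$, we obtain polynomially many hinges with sum
$$g(x)+\lambda\sum_{i=0}^Nx_i^2,\tag{2}$$
each satisfying $c+\|\Lambda\|_1\le\lambda$.

**Construction.** Start with pairwise nonadjacent nodes $X=\{0,\dots,N\}$. For each hinge, add a positive clique on $K=2\lambda+1$ nodes and delete $c$ of its edges. Join each $i\in X$ to $|\Lambda_i|$ nodes of this clique, using edges with the sign of the coefficient $\Lambda_i$. The set $X$ is balancing, so $k\le N+1$.

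A solution has $E_0(x)>2\lambda$ exactly when
$$\Phi(x)=\sum_{\{u,v\}}A_{uv}x_ux_v-\lambda\sum_ux_u^2>0.$$

Consider first an intact, isolated clique with $j$ selected nodes whose states sum to $s$. It contributes $(s^2-Kj)/2$ to $\Phi$. This is zero when all $K$ states are equal. Otherwise it is at most $-\lambda$, because either $0<j<K$ and $|s|\le j$, or $j=K$ and $|s|\le K-2$.

Now account for the deleted and attached edges. The three constant states contribute $0$ and $\pm\Lambda(x)-c$. Every other state contributes at most $-\lambda+c+\|\Lambda\|_1\le0$. The best contribution of each clique is therefore exactly its hinge.

By (2), maximizing $\Phi$ over the nodes outside $X$ gives $g$. Thus $\mathrm{OPT}_0>2\lambda$ if and only if the instance is satisfiable. □

### B.2 Proof of Theorem 3

We reduce from deciding whether a graph $H$ on $\{1,\dots,N-1\}$ has a clique of size $s$, where $2\le s<N$. This problem is **W[1]**-hard and has no $f(s)N^{o(s)}$ algorithm under ETH (Chen et al., 2006). Constants below may depend on $p$, and $[a]$ denotes $\{1,\dots,a\}$.

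Put $t=e^p$ and $g_j=2(t-1)t^j$. Fix an integer $b$ with $b(1-1/t)\ge2$. Choose an integer $L>b$ with $L=O(\log N)$ and
$$2t^L(t-1)^2>s^2N^2g_b.\tag{3}$$
For $\alpha\in[N]$, let
$$w_\alpha=g_{L+2\alpha-2}+g_{L+2\alpha-1}=2t^L(t^{2\alpha}-t^{2\alpha-2}).$$
Writing $w(I)=\sum_{\alpha\in I}w_\alpha$, we have $w([a])=2t^L(t^{2a}-1)$.

**Blocks.** The graph is assembled from identical *blocks* with positive edges. A block consists of a clique on $D$ nodes and $q$ pairwise nonadjacent *satellites*, whose neighborhoods partition the clique. The *size* of a satellite is its number of clique neighbors, and is always at least $b$. We use the following blocks and associated numbers.

| Block $B$ | Indices | $\omega(B)$ |
|---|---|---|
| $P_{i,\alpha}$ | $i\in[s],\ \alpha\in[N]$ | $-w_\alpha-2g_b$ |
| $Q_{i,\alpha}$ | $i\in[s],\ \alpha\in[N]$ | $w_\alpha+2g_b$ |
| $T_{i,j,\alpha,\beta}$ | $i<j$, and $(\alpha,\beta)$ with $\alpha\beta\in E(H)$ | $-3g_b$ |
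| root $R$ | | $-2st^L(t^N-1)^2-\binom s2g_b$ |

Since $2t^L(t^N-1)^2=\sum_{j=L}^{L+N-1}(g_{j+N}-g_j)$, each $\omega(B)$ is an explicit integer combination of $g_b,\dots,g_{L+2N}$ with coefficients at least $-s^2$. For an integer $J\ge L+3N$ chosen below, set
$$\mu=g_J+s^2\sum_{j=b}^{L+2N}g_j .$$
Each $\mu+\omega(B)$ is then a nonnegative integer combination of the $g_j$.

**Additional edges.** A *link of weight $g_j$* is a positive edge between two previously unused satellites of size $j$.

1. Join every block $B$ to $R$ by links of total weight $\mu+\omega(B)$. For $B=R$, both ends of these links lie in $R$.
2. Join $T_{i,j,\alpha,\beta}$ by a link of weight $g_b$ to each of its four *partners* $P_{i,\alpha}$, $Q_{i,\alpha+1}$, $P_{j,\beta}$, $Q_{j,\beta+1}$.
3. For each $i\in[s]$, designate four unused satellites of $R$ of size $L+N$ as *hubs*. Join each of them positively to an unused satellite of size $b$ in every $P_{i,\alpha}$, and negatively to an unused satellite of size $b+1$ in every $Q_{i,\alpha}$. Call these satellites *terminals*.

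Deleting the hubs removes all negative edges, so $k\le4s$.

Let $\Gamma$ be the sum of all $|\omega(B)|$, the weights of the links in item 2, and $t^{\deg(u)}$ over all hubs and terminals $u$. Then $\Gamma=O(s^2N^2t^{L+3N})$, so we can choose $J=O(N)$ with $g_J>\Gamma$.

Give every block as many satellites of each size as items 1–3 use in total. Then add further satellites of size $b$, enlarging the clique accordingly, until
$$t^D/b>n\,t^{J+1}.\tag{4}$$
Since $n=O(s^2N^2D)$, the construction has polynomial size. Finally, for the analysis only, set
$$\lambda=\frac{Dt^D+\sum_ut^{\mathrm{size}(u)}+\mu}{D+q},$$
where the sum is over the satellites of one block.

Let $x\ne0$ satisfy $F_\lambda(x)\ge0$. We show in three steps that $x$ encodes a clique.

**Step 1: $x$ is constant on each block.** Let $\lambda_0=Dt^D/(D+q)\le\lambda$. Since $q\le D/b$, we have $(1-1/b)t^D\le\lambda_0\le t^D$. For a block $B$, define
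$$\Psi_B=\sum_{\text{selected clique nodes }u\in B}t^{d_x(u)}-\lambda_0\,|S(x)\cap B|.$$
Satellites have degree at most $J+1$, so $F_\lambda(x)\le\sum_B\Psi_B+nt^{J+1}$. Clique nodes have degree $D$ and no neighbor outside their block. Hence $\Psi_B=0$ if $x$ is constant on $B$. If it is not, there are two cases.

- *The clique nodes do not share a nonzero state.* Each selected clique node has balance at most $D-1$, and $t^{D-1}\le(1-2/b)t^D$. Every selected node of $B$ thus contributes at most $-t^D/b$, and there is at least one.
- *They share a nonzero state.* Compare with the constant block in that state. Each deviating satellite lowers the balance of at least $b$ clique nodes. This loses at least $b(1-1/t)t^D\ge2t^D$ and saves at most $\lambda_0\le t^D$.

In both cases $\Psi_B\le-t^D/b$, which contradicts $F_\lambda(x)\ge0$ by (4).

**Step 2: every selected block has the state of $R$.** For $x$ constant on blocks, the choice of $\lambda$ gives
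$$F_\lambda(x)=-\mu\cdot\#\{\text{selected blocks}\}+\sum_{\text{selected satellites }u}\big(t^{d_x(u)}-t^{\mathrm{size}(u)}\big).\tag{5}$$
The two ends of a link together contribute its weight if they have the same nonzero state. Otherwise they contribute at most zero.

Together with its links from item 1, a selected block $B$ therefore contributes $\omega(B)$ if it has the state of $R$, and at most $-\mu$ if it does not. One block of the second kind would give $F_\lambda(x)\le\Gamma-\mu<0$. So $R$ is selected. After negating $x$ if necessary, all states are $0$ or $1$.

**Step 3: reading off the clique.** Define
$$I_i=\{\alpha:P_{i,\alpha}\text{ is selected}\},\qquad I_i'=\{\alpha:Q_{i,\alpha}\text{ is neutral}\},$$
and let $a_i=|I_i|$ and $c_i=|I_i'|$. Each hub of index $i$ has balance $L+N+a_i-(N-c_i)=L+a_i+c_i$.

The four terminals of a selected $P$-block contribute $2g_b$ to (5), and those of a selected $Q$-block contribute $-2g_b$. These amounts cancel the corresponding parts of $\omega$. Now collect the hubs, $P$-blocks and $Q$-blocks of index $i$, together with one share $-2t^L(t^N-1)^2$ of $\omega(R)$. Their total is
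$$4t^{L+a_i+c_i}-4t^{L+N}-w(I_i)+w([N])-w(I_i')-2t^L(t^N-1)^2=-\Pi_i,$$
where
$$\Pi_i=2t^L(t^{a_i}-t^{c_i})^2+\big(w(I_i)-w([a_i])\big)+\big(w(I_i')-w([c_i])\big).$$
Let $\nu(T)$ be the number of selected partners of a block $T$. Then
$$F_\lambda(x)=-\sum_i\Pi_i+g_b\Big(\sum_{T\text{ selected}}(\nu(T)-3)-\binom s2\Big).\tag{6}$$

We have $w_{\alpha+1}-w_\alpha\ge2t^L(t-1)^2$. Hence $\Pi_i=0$ if $I_i=I_i'=[a_i]$, and $\Pi_i\ge2t^L(t-1)^2$ otherwise. By (3) and (6), every $\Pi_i$ is zero.

It follows that $\nu(T_{i,j,\alpha,\beta})=4$ only for $(\alpha,\beta)=(a_i,a_j)$. By (6), such a block must exist for every $i<j$. Thus $a_1,\dots,a_s$ form a clique in $H$.

Conversely, given a clique $a_1,\dots,a_s$, give state $1$ to the root, to the blocks prescribed by $I_i=I_i'=[a_i]$, and to the blocks $T_{i,j,a_i,a_j}$. Equation (6) gives $F_\lambda=0$, so every optimal solution has $F_\lambda\ge0$. We can therefore decide the instance by reading the numbers $a_i$ from an optimal solution and testing whether they form a clique. □

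### B.3 Proof of Theorem 4

**The algorithm in (b).** If $\mathrm{OPT}_{-\infty}\le k$, any single node is good enough. Otherwise the support of an optimal solution induces a subgraph of minimum degree at least $\mathrm{OPT}_{-\infty}>k$. Deleting a minimum balancing set $X$ leaves a nonempty subgraph of minimum degree at least $\mathrm{OPT}_{-\infty}-k$. So it suffices to switch $G-X$ to be positive and give state $1$ to its maximum core.

**Source problem.** Satisfiability is **NP**-complete with at most three literals per clause and at most three occurrences per variable (Tovey, 1984). Replace each negated variable $\bar v$ by a new variable $v'$, and add the clauses $(v\vee v')$ and $(\bar v\vee\bar v')$. Every clause is now entirely positive or entirely negative, and every literal occurs at most four times.

**Construction.** We first build an unsigned graph in which every node belongs to a *side* $\epsilon\in\{+1,-1\}$.

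- Each variable gives two adjacent *literal nodes*: $v$ on side $+1$ and $\bar v$ on side $-1$.
- Each *clause node* is adjacent to its literals and lies on their side.
- Each literal receives private *filler* neighbors on its side, until it has exactly four neighbors on that side. We also add fillers $s_+,o_1,o_2$ on side $+1$ and $s_-$ on side $-1$.
- Each side has a *frame*, which is a connected cubic graph. Every frame node has exactly one further edge, to a clause or filler on its side. Each clause receives three such edges and each filler four, except that $s_\epsilon$ receives five or six.

The last choice is made so that each frame has even order, and a Möbius ladder can then serve as the frame. Fix a frame neighbor $a_\epsilon$ of $s_\epsilon$.

Let $\sigma=k-1$ and $r=4\sigma+1$, so that $r\ge k$. Replace each node by a *cloud* of $r$ nonadjacent copies, and each edge by a positive complete bipartite graph. On each side, delete all edges between the cloud of $a_\epsilon$ and $k$ chosen copies of $s_\epsilon$. Finally, add $k$ *hubs*. Join each hub positively to all copies of $a_+,o_1,o_2$, and negatively to all copies of $a_-$.

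The hubs form a balancing set. Every hub and every frame copy has degree exactly $4r$. For $k=1$ we have $r=1$, exactly one negative edge, and maximum degree at most 6.

**A satisfiable formula gives value at least $4r$.** Leave the clouds of false literals neutral. Give every other cloud the state of its side, and give the hubs state $+1$. Every edge between selected nodes then contributes $+1$ to both ends.

Frame copies, hubs and copies of true literals have balance $4r$. A filler copy receives at least $4r$ from the frame. A clause copy receives $3r$ from the frame and at least $r$ from its literals.

**Value at least $4r-\sigma$ gives a satisfying assignment.** Let $x$ have this value, and note that $4r-\sigma>3r$.

A literal copy has only $r$ neighbors outside the clause and filler clouds. A clause copy, filler copy or hub has at most $3r$ neighbors outside the frames. Starting from any selected node, we therefore reach a selected frame copy.

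If a selected node $u$ has degree $4r$, then at most $\sigma$ of its edges fail to contribute $+1$ to its balance. Consequently,
$$\text{among any }k\text{ neighbors of }u,\text{ some }v\text{ has }x_v=A_{uv}x_u.\tag{7}$$
Applying (7) along the connected frame, we find a selected copy of $a_+$ or $a_-$. Applying it to that copy and the $k$ hubs, we find a selected hub. After negating $x$ if necessary, this hub has state $+1$.

By (7) again, the cloud of $a_\epsilon$ contains a node of state $\epsilon$, for both values of $\epsilon$. The same then holds for every frame cloud on side $\epsilon$, and hence for every clause cloud on that side.

For a literal $y$ on side $\epsilon$, let $z_y$ be $\epsilon$ times the sum of the states in its cloud. Call $y$ *true* if $z_y>\sigma$. For a clause $C$ on side $\epsilon$, a copy in state $\epsilon$ gives
$$4r-\sigma\le3r+\sum_{y\in C}z_y .$$
The sum is therefore at least $3\sigma+1$, so $C$ contains a true literal.

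If $y$ is true, some copy of $y$ has the state of its side. That copy has balance at most $4r-z_{\bar y}$, which forces $z_{\bar y}\le\sigma$. Complementary literals are thus never both true, and the formula is satisfiable.

It is therefore **NP**-hard to distinguish $\mathrm{OPT}_{-\infty}\ge4r$ from $\mathrm{OPT}_{-\infty}\le4r-k$. This proves (b). The case $k=1$ proves (a), since membership in **NP** is immediate. □

### B.4 Proof of Proposition 1

We reduce from 2-coloring a 3-uniform hypergraph (Lovász, 1973). The task is to choose a set of elements that meets every triple in one or two elements. By discarding unused elements and duplicating every triple, we may assume that there are $m\ge2$ triples and that each element occurs at least twice.

**Construction.** Take a connected cubic graph on $2m$ nodes and divide its nodes into $m$ pairs. For each triple, add a *triple node* adjacent to both nodes of its own pair. Call the result the *base*.

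For an element with $a$ occurrences, take a cycle of length $2a$ and divide its nodes into $a$ pairs. For each occurrence, add a *port* adjacent to its own pair and to the corresponding triple node. The cycle and its ports form the *gadget* of the element. All edges are positive, and the maximum degree is 5.

**Densest subgraphs.** Following the dual certificate of Charikar (2000), we split six units of charge between the ends of each edge.

| Edge | Shares, in the order listed |
|---|---|
| within the cubic graph or a cycle | 3, 3 |
| cubic node to triple node | 1, 5 |
| cycle node to port | 4, 2 |
| port to triple node | 6, 0 |

Every node receives exactly 10 units. Thus every nonempty set $S$ induces average degree at most $10/3$. Equality holds exactly when no node of $S$ receives positive charge from an edge leaving $S$. This means that $S$ consists of the base and some whole gadgets.

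In such a set, a triple node has degree 2 plus the number of its chosen elements, and all other degrees are 3 or 4. So the hypergraph is 2-colorable if and only if some $S$ has average degree $10/3$ and all degrees in $\{3,4\}$.

**The objective.** For $p<0$, maximizing $E_p$ amounts to maximizing the mean of $\varphi(d)=-e^{pd}$, which is strictly increasing and strictly concave. Its chord $\varphi_3$ satisfies $\varphi\le\varphi_3$ on the integers, with equality only at 3 and 4. For a solution $x$ with support $S$, we get
$$\frac1{|S|}\sum_{u\in S}\varphi(d_x(u))\le\frac1{|S|}\sum_{u\in S}\varphi(\deg_S(u))\le\varphi_3\Big(\frac1{|S|}\sum_{u\in S}\deg_S(u)\Big)\le\varphi_3(10/3).$$
The first inequality is tight when all selected nodes have state $1$. The other two are both tight exactly when $S$ has all degrees in $\{3,4\}$ and average degree $10/3$. Hence, whenever a 2-coloring exists, the gadgets selected by any optimal solution give one. □
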